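# Joint Online Model Selection and Fine-Tuning with Large Dictionaries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated model selection, each of $N$ clients should be matched with one of $K$ models, and each model should be fine-tuned on the clients matched with it. Neither the matching nor the parameters are known in advance. For convex losses of complexity $D$, a client that learns alone has regret of order $\sqrt{DT}$ over $T$ rounds. This paper gives a deterministic polynomial-time algorithm under which every group of up to about $(D/\ln N)^{1/3}$ clients obtains, within a constant factor, the regret bound it would have by pooling its data. The groups are never revealed, and all streams may be adversarial. The average regret against the best fine-tuned dictionary is consequently $O\big(\sqrt{T(DK/N+D^{2/3}\ln^{1/3}N)}\big)$ for all $K$ at once. The first term is optimal. For large dictionaries, the exponent $2/3$ is optimal in polynomial time under a new planted-slab hypothesis, which we support with a matching low-degree lower bound. For well-conditioned features the exponent improves to $1/2$, which is optimal under the bipartite planted clique conjecture.

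## 1 Introduction

A large dictionary of models helps a federation serve clients with different data. Ghari and Shen (2024) showed how clients with little memory can select from such a dictionary while helping to fine-tune it. They proved two guarantees. Each client competes with the best model as it is being trained, and each model competes with the best parameter for the whole population.

These guarantees do not make the models specialize. Suppose that all clients see the scalar feature $1$, half of them always with label $+1$ and half with label $-1$. Under the hinge loss, a dictionary frozen at zero has no regret in either sense. Yet it loses $1$ per round, while two specialized models lose nothing. A benchmark that captures the value of a dictionary must choose the parameters and the assignment of clients together.

One can compete with this benchmark by enumerating all $K^N$ assignments. Avoiding the enumeration is especially hard for large dictionaries, because the few clients who share a model are hidden among very many others. This leads to the question: *How much can such a hidden group gain from federated fine-tuning in polynomial time?*

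We propose **pair**wise-tested **f**ine-**t**uning (PAIR-FT). It gives a group of $g$ clients a speed-up of $\min\{g,D^{1/3}\}$, up to a factor logarithmic in $N$. Here $D$ is the squared gradient bound times the squared parameter norm. The algorithm never estimates the assignment, and a client holds only a constant number of parameter vectors, however large $K$ is. In the table below, the average regret per client is of order $\sqrt{T\cdot\text{cost}}$.

| Method | Cost | Time |
|---|---|---|
| Each client alone | $D$ | polynomial |
| Enumerating assignments | $DK/N+\ln K$ | exponential |
| Herbster et al. (2020), for classification | $DK/N+K$, up to logarithms | polynomial |
| **PAIR-FT** | $DK/N+D^{2/3}\ln^{1/3}N$ | polynomial |
| **PAIR-FT, well-conditioned features** | $DK/N+\sqrt{D\ln N}$ | polynomial |

With running time $N^{O(r)}$, the term $D^{2/3}$ falls to $(D/r)^{2/3}$. All our upper bounds are unconditional. The matching lower bounds on the exponents $2/3$ and $1/2$ rest on computational hypotheses stated in Section 4.

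## 2 Problem Statement

There are $N\ge2$ clients and $T$ rounds. In round $t$, client $i$ observes a convex set $\Theta_{i,t}\subseteq\mathbb R^d$ of admissible parameters, chooses $w_{i,t}\in\Theta_{i,t}$, and then observes a convex loss $\ell_{i,t}$. The sets and losses may be chosen adaptively. Two cases are of main interest.

- In *convex fine-tuning*, all $\Theta_{i,t}$ equal one fixed set.
- In *linear prediction*, the client sees a feature vector with $\|x_{i,t}\|\le1$ and predicts in $[-1,1]$. Thus $\Theta_{i,t}=\{\theta:|\langle\theta,x_{i,t}\rangle|\le1\}$. The loss is a convex $1$-Lipschitz function of the prediction.

Within a round, the server handles the clients one after another, so there are $NT$ *steps*. This departs from the simultaneous rounds of Ghari and Shen (2024), and some such departure is necessary. Clients that receive identical data and predict simultaneously cannot help one another (see Patel et al., 2023).

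Call $\theta$ *admissible for* a group $\mathbb G\subseteq[N]$ if $\theta\in\Theta_{i,t}$ for all $i\in\mathbb G$ and all $t$. The regret of the group is

$$\mathcal R_{\mathbb G}(\theta)=\sum_{i\in\mathbb G}\sum_{t=1}^T\big(\ell_{i,t}(w_{i,t})-\ell_{i,t}(\theta)\big).$$

The *joint regret* against dictionaries of size $K$ is

$$\mathcal J_K=\frac1N\sup\sum_{k=1}^K\mathcal R_{\mathbb G_k}(\theta_k).$$

The supremum ranges over partitions $\mathbb G_1,\dots,\mathbb G_K$ of $[N]$, with empty parts allowed, and over $\theta_k$ admissible for $\mathbb G_k$ with $\|\theta_k\|^2\le D$.

A group that knows its members can run gradient descent on its pooled stream and obtain regret $O(\sqrt{D|\mathbb G|T})$. Doing this for every assignment, and combining the results by exponential weights, gives $\mathcal J_K=O(\sqrt{T(DK/N+\ln K)})$ in exponential time (cf. Herbster et al., 2020).

## 3 Federated Fine-Tuning with Pairwise Tests

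The algorithm takes two positive integers $r$ and $h$. The basic version has $r=1$. Set

$$\Lambda=2r\ln(N+1),\quad n=\max\{rT,\;512h^2\Lambda^2\},\quad \lambda=\frac{n}{192h^2\Lambda},\quad \eta=\frac{h\Lambda}{n}.\tag{1}$$

### 3.1 Client Update

Fix a step, write $\Theta$ for its admissible set, and let

$$\mathcal Z=\{p:\ \|p\|\le1\text{ and }|\langle p,\theta\rangle|\le1\text{ for all }\theta\in\Theta\}.$$

The client receives $v=(v_0,\bar v)\in\mathbb R^{1+d}$ and chooses $w\in\Theta$ and $p\in\mathcal Z$ as follows.

- If $v_0>0$, then $(w,p)$ is a saddle point of $\min_{w\in\Theta}\max_{p\in\mathcal Z}\langle p,\bar v-v_0w\rangle$. In linear prediction, this amounts to clipping $\langle\bar v,x\rangle/v_0$ to $[-1,1]$.
- If $v_0\le0$, then $w=0$ and $p$ maximizes $\langle p,\bar v\rangle$.

The client predicts with $w$, computes a subgradient $\nabla$ of its loss at $w$, and replies

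$$z=\tfrac14\big(\langle\nabla+p,w\rangle,\,-\nabla-p\big)\ \text{ if }v_0>0,\qquad z=\tfrac14\big(2,\,-\nabla-p\big)\ \text{ otherwise}.\tag{2}$$

### 3.2 Server Update

A *team* is a nonempty set of at most $r$ clients. Let $z_s$ be the reply at step $s$, and let $I_A$ be the set of steps belonging to clients in $A$.

The server first *flattens* the replies of each team. Let $e_s$ be the standard basis of $\mathbb R^{NT}$, and put $\tilde z_s=(z_s,\sqrt\lambda\,e_s)$. For $s\in I_A$, let $P_{A,s}$ be the orthogonal projection onto the orthogonal complement of $\{\tilde z_{s'}:s'\in I_A,\ s'<s\}$. Define

$$\phi_{A,s}=P_{A,s}(z_s,0),\tag{3}$$

and let $\Phi_A$ be the running sum of these vectors.

The server then maintains two kinds of *tests*. Each has a symmetric matrix $H$ and receives an increment $\psi$ at every step involving one of its clients.

- For a team $A$, we take $H=I$ and $\psi=\phi_{A,s}$.
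- For an unordered pair of disjoint teams $A,A'$, we take $H=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The increment is $(\phi_{A,s},0)$ if $s\in I_A$, and $(0,\phi_{A',s})$ if $s\in I_{A'}$.

A test stores a weight $W$, a vector $\Psi$ and a matrix $V$, initially $1$, $0$ and $0$. With $M=(\eta^{-1}H+16V)^{-1}$ computed before the step, its update is

$$W\leftarrow W\big(1+2\langle\psi,M\Psi\rangle\big),\qquad \Psi\leftarrow\Psi+\psi,\qquad V\leftarrow V+\psi\psi^\top.\tag{4}$$

Each increment is a linear function $\psi(z)$ of the coming reply, and the server knows this function beforehand. It sends the vector $v_s$ defined by

$$\langle v_s,z\rangle=\sum_{\text{tests involving the current client}}2W\langle\psi(z),M\Psi\rangle\qquad\text{for all }z.\tag{5}$$

> **Algorithm 1: PAIR-FT**
>
> **Input:** $r,h$. Set the parameters by (1) and initialize all tests.
>
> For $s=1,\dots,NT$:
> 1. The server sends $v_s$ from (5) to the current client.
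> 2. The client chooses $(w,p)$ and predicts with $w$.
> 3. The client observes its loss and returns $z_s$ from (2).
> 4. The server updates the tests involving this client by (3) and (4).

A step transmits $d+1$ numbers in each direction. The client solves one convex problem, and the server performs $N^{O(r)}\,\mathrm{poly}(d,T)$ arithmetic operations.

## 4 Regret Analysis

We assume the following at every step.

**(a1)** The set $\Theta$ contains $0$. It is a compact convex set, or the sum of such a set and a linear subspace. The loss is convex on $\Theta$.

**(a2)** The subgradient satisfies $\|\nabla\|\le1$ and $|\langle\nabla,\theta\rangle|\le1$ for all $\theta\in\Theta$. That is, $\nabla\in\mathcal Z$.

Both assumptions hold in linear prediction. The second part of (a2) says that the linearized loss is bounded. A problem with $\|\nabla\|\le G$ and $\|\theta\|^2\le R$ rescales to ours with $D=G^2R$.

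**Theorem 1.** *Under (a1) and (a2), PAIR-FT guarantees, for every group $\mathbb G$ of at most $rh$ clients and every $\theta$ admissible for $\mathbb G$,*

$$\mathcal R_{\mathbb G}(\theta)\le12\sqrt{\big(1+\|\theta\|^2+192h^3\Lambda\big)\,n\,\lceil|\mathbb G|/r\rceil}.\tag{6}$$

*Proof.* See Appendix A.

**Corollary 2.** *Suppose that $\Lambda\le D$ and $rT\ge D^{2/3}\Lambda^{4/3}$, and set $h=\lfloor(D/\Lambda)^{1/3}\rfloor$. Then, simultaneously for all $K\le N/r$,*

$$\mathcal J_K=O\left(\sqrt{T\Big(\frac{DK}{N}+\Big(\frac Dr\Big)^{2/3}\ln^{1/3}N\Big)}\right).\tag{7}$$

*Proof.* The hypotheses give $n\le512rT$ and $h^3\Lambda\le D$. Cut each $\mathbb G_k$ into pieces of $rh$ clients and at most one smaller piece. There are at most $K+N/(rh)$ pieces. The values $\lceil|\text{piece}|/r\rceil$ sum to at most $N/r+K\le2N/r$. Sum (6) over the pieces and apply Cauchy–Schwarz. ∎

For $r=1$ and this choice of $h$, the bound (6) is $O(\sqrt{D|\mathbb G|T})$ for every group of at most $h$ clients. This is the pooled-data rate. The condition on $T$ is then within a logarithmic factor of the point where (7) becomes nontrivial.

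There is also a statistical consequence. Suppose that $\Theta$ is fixed and each client independently draws i.i.d. losses from its own distribution. By Jensen's inequality, the clients' averaged iterates have mean excess risk at most the bound (7) divided by $T$. Hence $\tilde O((D^{2/3}+DK/N)/\varepsilon^2)$ samples per client suffice to come within $\varepsilon$ of the best dictionary.

In linear prediction, call the features *well-conditioned* if $\sum_tx_{i,t}x_{i,t}^\top\preceq(c_0T/D)I$ for every client, where $c_0\ge1$ is a known constant.

**Theorem 3.** *Suppose that the features are well-conditioned, $r=1$, $D\ge8c_0\Lambda$ and $T\ge D\Lambda$. A polynomial-time variant of PAIR-FT satisfies, for all $K$,*

$$\mathcal J_K=O\Big(\sqrt{T\big(DK/N+\sqrt{D\ln N}\big)}\Big).$$

*Proof.* See Appendix A.

The computational lower bounds use two hypotheses. In each, the sizes $N_0,d,m$ are polynomially related. "Indistinguishable" means that every polynomial-time test has advantage $o(1)$.

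**(h1) Bipartite planted clique** (Brennan and Bresler, 2020). Let $g=o(\sqrt{N_0})$ and $m=o(\sqrt d)$. A uniform $N_0\times d$ sign matrix is indistinguishable from one in which a random $g\times m$ submatrix is set to $+1$.

**(h2) Planted slab.** The null distribution consists of $N_0$ batches of $m$ independent vectors $\zeta\sim\mathcal N(0,I_d)$. The planted distribution draws a uniform unit vector $u$ and a uniform set of $g$ batches. It conditions every vector in those batches on $\langle\zeta,u\rangle\in[\beta,2\beta]$, where $\beta=m^{-1/4}$. The two are indistinguishable if $g\le\sqrt{N_0}$ and $d\ge m^{1+\Omega(1)}$.

**Theorem 4.** *Consider linear prediction with the hinge loss.*

*(i) If $D$ is an integer, $K$ divides $N$ and $NT\ge KD$, then every algorithm has $\mathbb E\mathcal J_K=\Omega(\sqrt{TDK/N})$ on some input.*

*Now fix $\delta\in(0,1/2)$, $\nu>0$ and $\kappa>1$. Each statement below holds along a sequence with $D\to\infty$, $N=D^{\nu+o(1)}$, $T=D^{\kappa+o(1)}$ and $K=N^{1/2+\delta+o(1)}$. It therefore also holds for larger $K$.*

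*(ii) Under (h1), no polynomial-time algorithm guarantees $\mathbb E\mathcal J_K\le\sqrt{TD^{1/2-\delta}}$, even for well-conditioned features with a suitable absolute constant $c_0$.*

*(iii) Under (h2), no polynomial-time algorithm guarantees $\mathbb E\mathcal J_K\le\sqrt{TD^{2/3-\delta}}$.*

*Proof.* See Appendix B.

By (i), PAIR-FT with $r=1$ is minimax optimal up to a constant when $K\ge N(\ln N/D)^{1/3}$. Parts (ii) and (iii) describe a purely computational barrier: for large $\nu$, enumeration achieves $O(\sqrt{T\ln K})$ on the same inputs.

Hypothesis (h2) is introduced here, so we give evidence for it.

**Theorem 5.** *In the planted-slab problem, suppose that $g\le\sqrt{N_0}$, $m\to\infty$ and $rm\ln m=o(d)$. Let $f$ be any sum of square-integrable functions, each depending on at most $r$ batches. Then*

$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

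*Proof.* See Appendix C.

The reduction behind (iii) has $D=d\sqrt m$ and forces regret of order $\sqrt{mT}$. The threshold in Theorem 5 is therefore $m\approx(D/r)^{2/3}$ up to logarithms. It agrees with (7) in its dependence on both $D$ and $r$.

**Challenges of Obtaining the Regret in (7).** Take $r=1$. The regret of a group is controlled by the norm of the sum of its members' replies, but there are too many groups to monitor. A squared norm, however, is a sum of pairwise inner products. If every pair of clients has correlation $O(1/h)$, then any $h$ clients behave as though their sums were orthogonal.

Such small correlations cannot be enforced when the gradients concentrate in few directions. Flattening removes this obstacle. It caps the energy of a client in every direction at $O(T/(h^2\Lambda))$, and it adds only $O(h^2\Lambda)$ per member to the squared norm of the comparator. A group of $h$ clients therefore pays $O(h^3\Lambda)$, which is harmless until it reaches $D$. This is the origin of the cube root.

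## 5 Related Works and Discussions

**Federated Model Selection.** Ghari and Shen (2024) analyze selection and fine-tuning separately. Appendix D combines our algorithm with their memory-budgeted selection when the dictionary has several architectures. Li et al. (2024) show when collaboration helps in competing with one model common to all clients.

**Collaborative and Multitask Online Learning.** Christiano (2016) obtains regret bounds for every group of users with finitely many experts. He notes that his method becomes intractable for online convex optimization and leaves that case open. Theorem 1 gives an efficient solution for groups of size up to about $D^{1/3}$.

The closest efficient result known to us is that of Herbster et al. (2020), for kernel classification with interpolating comparators. In our notation it gives $\tilde O(\sqrt{T(DK/N+K)})$, which is no better than learning alone once $K\ge D$. The bound (7) has no additive $K$. Assos et al. (2026) study the related problem of tracking a small set of comparators in online convex optimization.

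**Clustered Federated Learning.** Our benchmark is the online form of the objective of Mansour et al. (2020) and Ghosh et al. (2020). The convergence analysis of the latter assumes separated clusters and a good initialization. Kong et al. (2020) use pairwise statistics to cluster regression tasks, assuming separation and isotropic random features. Theorem 1 needs none of these assumptions.

**Origins of the Techniques.** Predicting so that a family of tests gains no weight is defensive forecasting (Vovk et al., 2005). The reply (2) adapts the constraint reduction of Cutkosky and Orabona (2018). Giving each example a private coordinate follows Freund and Schapire (1999). The update (4) resembles the second-order perceptron (Cesa-Bianchi et al., 2005), but has an indefinite regularizer.

Controlling sparse sums by pairwise correlations is the coherence argument of compressed sensing. Wang et al. (2016) and Ding et al. (2021) study the computational limits of certifying such bounds. Theorem 5 applies the low coordinate degree method (Kunisky, 2024) to a hidden-direction model in the style of Diakonikolas et al. (2017).

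## 6 Conclusion

Selection and fine-tuning can be carried out jointly in polynomial time for a dictionary of any size. Every hidden group of up to about $D^{1/3}$ clients obtains the pooled-data regret bound. Under (h2), no polynomial-time algorithm can guarantee a polynomially larger speed-up for large dictionaries.

Three questions remain open. We have not derived (h2) from a standard assumption. We make no claim that the exponent $2/3$ is optimal for $K\le\sqrt N$. Finally, the lower bound with exponent $2/3$ uses admissible sets that vary with the data. For one fixed set, we only place the exponent between $1/2$, under (h1), and $2/3$.

## Appendix A. Proofs of Theorems 1 and 3

The proofs rest on three lemmas. Put $\sigma=6\lambda$. From (1),

$$\lambda\ge1,\qquad32\eta\sigma=\frac1h,\qquad32\eta\le\frac1{6h},\qquad\frac\Lambda\eta=\frac nh,\qquad32\eta^2n\le\frac1{16}.\tag{8}$$

**Lemma 6.** *The reply (2) satisfies $\|z\|\le1$ and $\langle z,v\rangle\le0$. For every $\theta\in\Theta$, writing $u=(1,\theta)$,*

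$$\ell(w)-\ell(\theta)\le4\langle z,u\rangle\qquad\text{and}\qquad|\langle z,u\rangle|\le1.$$

*Proof.* The set $\mathcal Z$ is compact, convex and symmetric, and it is orthogonal to the subspace in (a1). The saddle point therefore exists by the minimax theorem. The bounds on $\|z\|$ and $|\langle z,u\rangle|$ follow from $\nabla,p\in\mathcal Z$. By convexity, $\ell(w)-\ell(\theta)\le\langle\nabla,w-\theta\rangle$.

Suppose that $v_0>0$. Then $w$ maximizes $\langle p,\cdot\rangle$ over $\Theta$, so

$$4\langle z,u\rangle=\langle\nabla+p,w-\theta\rangle\ge\langle\nabla,w-\theta\rangle.$$

Also, $p$ maximizes $\langle\cdot,\bar v-v_0w\rangle$ over $\mathcal Z$, which contains $-\nabla$. Hence $4\langle z,v\rangle=-\langle\nabla+p,\bar v-v_0w\rangle\le0$.

Suppose that $v_0\le0$. Then $w=0$ and $4\langle z,u\rangle=2-\langle\nabla+p,\theta\rangle\ge\langle\nabla,w-\theta\rangle$. By the choice of $p$, we also have $4\langle z,v\rangle=2v_0-\langle\nabla+p,\bar v\rangle\le0$. ∎

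**Lemma 7.** *For every team $A$, we have $\|\phi_{A,s}\|\le1$ and $\sum_{s\in I_A}\phi_{A,s}\phi_{A,s}^\top\preceq\sigma I$.*

*Proof.* The first claim holds because $P_{A,s}$ is an orthogonal projection.

The vector $(0,e_s)$ is orthogonal to all earlier $\tilde z_{s'}$, so

$$\phi_{A,s}=P_{A,s}\tilde z_s-\sqrt\lambda\,(0,e_s).$$

The vectors $P_{A,s}\tilde z_s$, for $s\in I_A$, are Gram–Schmidt residuals. They are mutually orthogonal and have squared norm at most $1+\lambda$. The vectors $(0,e_s)$ are orthonormal. For any unit vector $a$, Bessel's inequality gives

$$\sum_{s\in I_A}\langle\phi_{A,s},a\rangle^2\le2(1+\lambda)+2\lambda\le6\lambda.\qquad∎$$

**Lemma 8.** *At all times, every team satisfies $\|\Phi_A\|^2\le4n$, and every two disjoint teams satisfy $\langle\Phi_A,\Phi_{A'}\rangle\le5n/h$.*

*Proof.* By Lemma 7, every test has $\|\psi\|\le1$ and $0\preceq V\preceq\sigma I$. Since $H^2=I$ and $16\eta\sigma\le1/2$, the matrix $M$ exists and $\|M\|\le2\eta$. The identity $M-\eta H=-16\eta MVH$ then gives

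$$\|M-\eta H\|\le32\eta^2\sigma=\eta/h.\tag{9}$$

*One update.* Put $b=\psi^\top M\Psi$ and $\epsilon=\psi^\top M\psi$, so that $|\epsilon|\le2\eta\le1/96$. By the Sherman–Morrison formula, the updated matrix is

$$M'=M-\frac{16}{1+16\epsilon}M\psi\psi^\top M\preceq M-8M\psi\psi^\top M.$$

In particular, $M$ only decreases from its initial value $\eta H$. Hence $\epsilon\le\eta\,\psi^\top H\psi$. Using $(b+\epsilon)^2\ge b^2/2-\epsilon^2$, we get

$$\begin{aligned}(\Psi+\psi)^\top M'(\Psi+\psi)-\Psi^\top M\Psi&\le2b+\epsilon-8(b+\epsilon)^2\\&\le2b-4b^2+\eta\,\psi^\top H\psi+32\eta^2.\end{aligned}$$

If $|b|\le1/4$, then $2b-4b^2\le\ln(1+2b)$. So, as long as every update has had $|b|\le1/4$,

$$\Psi^\top M\Psi\le\ln W+\sum_{\text{updates}}\big(\eta\,\psi^\top H\psi+32\eta^2\big).\tag{10}$$

*Team tests.* We show by induction on the steps that all updates have $|b|\le1/4$ and all teams have $\|\Phi_A\|^2\le4n$. Assume this before step $s$. Then every test has $\|\Psi\|^2\le8n$, so the updates at step $s$ satisfy $|b|\le2\eta\sqrt{8n}\le1/4$ by (8). Thus all weights stay positive, and (10) holds after the step.

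By (4) and (5), the total weight changes by $\langle v_s,z_s\rangle$, which is nonpositive by Lemma 6. There are at most $(N+1)^{2r}=e^\Lambda$ tests, so every test has $\ln W\le\Lambda$.

A team test has at most $n$ updates, and $M\succeq(\eta^{-1}+16\sigma)^{-1}I\succeq\frac23\eta I$. By (10) and (8),

$$\|\Phi_A\|^2\le\frac32\Big(\frac nh+n+\frac n{6h}\Big)\le4n.$$

This completes the induction.

*Pair tests.* A pair test has at most $2n$ updates, each with $\psi^\top H\psi=0$. Also, $\Psi^\top H\Psi=2\langle\Phi_A,\Phi_{A'}\rangle$. Combining (8), (9) and (10),

$$2\langle\Phi_A,\Phi_{A'}\rangle\le\frac{\Psi^\top M\Psi}{\eta}+\frac{\|\Psi\|^2}{h}\le\frac nh+\frac n{3h}+\frac{8n}h\le\frac{10n}h.\qquad∎$$

**Proof of Theorem 1.** Split $\mathbb G$ into $j=\lceil|\mathbb G|/r\rceil\le h$ disjoint teams $A_1,\dots,A_j$. Let $u=(1,\theta)$, and define

$$\tilde u=\Big(u,\ -\lambda^{-1/2}\sum_{s\in I_{\mathbb G}}\langle z_s,u\rangle e_s\Big).$$

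This vector is orthogonal to $\tilde z_s$ for every $s\in I_{\mathbb G}$. It is therefore fixed by each projection $P_{A_k,s}$, and so $\langle\phi_{A_k,s},\tilde u\rangle=\langle z_s,u\rangle$. By Lemma 6,

$$\mathcal R_{\mathbb G}(\theta)\le4\Big\langle\sum_{k=1}^j\Phi_{A_k},\,\tilde u\Big\rangle,\qquad\|\tilde u\|^2\le1+\|\theta\|^2+\frac{hn}\lambda=1+\|\theta\|^2+192h^3\Lambda.$$

By Lemma 8,

$$\Big\|\sum_{k=1}^j\Phi_{A_k}\Big\|^2\le4nj+\frac{5nj(j-1)}h\le9nj.\tag{11}$$

Cauchy–Schwarz gives (6). ∎

**Proof of Theorem 3.** Take $h=\lfloor\sqrt{D/(8c_0\Lambda)}\rfloor$, so that $n\le64T$. Write $z_s=(z_{s,0},\bar z_s)$, and make two changes to the algorithm.

First, replace (3) by $\phi_{\{i\},s}=\bar z_s$. This is a multiple of the current feature vector, with coefficient at most $1/2$ in absolute value. The conclusion of Lemma 7 still holds, because $c_0T/(4D)\le n/(32h^2\Lambda)=\sigma$.

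Second, give each client one more test. Its weight starts at $1$ and is multiplied by $1+\sqrt{\Lambda/n}\,z_{s,0}$ at that client's steps. Add the corresponding linear term to (5).

The new weights are positive, and there are still at most $e^\Lambda$ tests. Hence Lemma 8 and (11) remain valid. Applying $\ln(1+x)\ge x-x^2$ to the new test gives $\sum_{s\in I_{\{i\}}}z_{s,0}\le2\sqrt{n\Lambda}$. For a group of $g\le h$ clients we have $g\Lambda\le D$, so for $\|\theta\|^2\le D$,

$$\mathcal R_{\mathbb G}(\theta)\le8g\sqrt{n\Lambda}+12\sqrt{Dng}\le20\sqrt{Dng}.$$

Sum over pieces as in Corollary 2. ∎

## Appendix B. Proof of Theorem 4

For predictions in $[-1,1]$, the hinge loss is $1-y\langle\theta,x\rangle$. We call $y\langle\theta,x\rangle$ the *gain*. We use the fact that a sum of $\tau$ fair signs has expected absolute value at least $\sqrt{\tau/3}$, which follows from its second and fourth moments.

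**Part (i).** Form $K$ equal groups. Let the features of each group, listed client by client, cycle through the basis of $\mathbb R^D$. Let the labels be independent fair signs. Every algorithm has expected gain zero. For each group, the best vector in $\{\pm1\}^D$ has expected gain at least $D\sqrt{\lfloor NT/(KD)\rfloor/3}$. Multiplying by $K/N$ proves the claim. ∎

Parts (ii) and (iii) share one reduction. A *stream* is a sequence $\xi_1,\dots,\xi_T$ in the unit ball. It is presented to a client by drawing fair signs $y_t$ and setting $x_t=y_t\xi_t$, so the gain of $\theta$ is $\langle\theta,\xi_t\rangle$. A law on streams is *symmetric* if it is invariant under negating any single $\xi_t$. Under a symmetric law, the labels are independent of the features.

**Lemma 9.** *Let $m\to\infty$, let $N_0,T,d$ be polynomially bounded in $m$, and let $g$ divide $N_0$. Let $P_0$ be a symmetric law. Let a random secret $\omega$ determine a law $P_\omega$ and a vector $\theta_\omega$ with $\|\theta_\omega\|^2\le D$. Assume that $\omega$ and $P_\omega$ can be sampled in polynomial time, and that:*

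1. *Under $P_\omega$, always $|\langle\theta_\omega,\xi_t\rangle|\le1$. Averaging also over $\omega$, we have $\mathbb E\sum_t\langle\theta_\omega,\xi_t\rangle\ge\sqrt{mT}/4$.*
2. *$P_\omega\le2^mQ_\omega$ for some symmetric law $Q_\omega$.*

*Put $N=2N_0$ and $K=N_0/g+2$. Suppose that a polynomial-time algorithm guarantees $\mathbb E\mathcal J_K\le\sqrt{mT}/16$ on inputs made of such streams. Then a polynomial-time test distinguishes the following two cases with advantage at least $1/32-o(1)$:*

- *$N_0$ independent streams from $P_0$;*
- *the same, except that a random set of $g$ streams is drawn independently from $P_\omega$.*

*Proof.* Given the $N_0$ challenge streams, add $N_0/g$ groups of $g$ streams. Draw each added group from $P_\omega$ with its own fresh secret. Permute all $N$ streams uniformly and run the algorithm. Let $Z_i$ be the total gain of client $i$. Answer "planted" if some challenge client has $Z_i\ge\sqrt{mT}/16$.

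Condition on the secrets, the positions of the groups, the algorithm's randomness and the data of all other clients. If client $i$ has a symmetric law, then $Z_i$ is a sum of $T$ martingale differences bounded by $1$. Hence $\mathbb EZ_i=0$ and $\Pr[Z_i\ge a]\le e^{-a^2/(2T)}$. In the null case, the test therefore errs with probability at most $Ne^{-m/512}=o(1)$. If client $i$ has law $P_\omega$, condition 2 gives

$$\Pr[Z_i\ge2\sqrt{mT}]\le2^me^{-2m}\le e^{-m}.\tag{12}$$

In the planted case, compare with the dictionary consisting of $0$ and the vectors $\theta_\omega$ of all $N_0/g+1$ groups. At least $N/2$ clients belong to groups, and the others have expected gain zero. By condition 1 and the regret guarantee, the algorithm's expected gain per group member is at least $(\frac14-\frac2{16})\sqrt{mT}=\sqrt{mT}/8$.

The groups are exchangeable, so the same bound holds for the gain $Z$ of a random member of the challenge group. By (12),

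$$\frac{\sqrt{mT}}8\le\mathbb EZ\le\frac{\sqrt{mT}}{16}+2\sqrt{mT}\,\Pr\Big[Z\ge\frac{\sqrt{mT}}{16}\Big]+Te^{-m}.$$

The test thus answers "planted" with probability at least $1/32-o(1)$. ∎

In both applications, take $g=\lfloor D^{\nu(1/2-\delta)}\rfloor$ and $N_0=g\lceil D^{\nu(1/2+\delta)}\rceil$. Take $T=m\tau=D^{\kappa+o(1)}$ with $\tau$ odd.

**Part (ii).** Let $D=d$, and let $m=d^{1/2-\delta/2+o(1)}$ divide $d$. Split the columns into $m$ blocks of size $d/m$.

Convert each row of the sign matrix into a stream as follows. For each column, draw $\tau$ fair signs conditioned on their majority being the row's entry in that column. Each block then gives a $\tau\times(d/m)$ sign matrix. Its rows, scaled by $\sqrt{m/d}$ and padded with zeros outside the block, form $\tau$ unit vectors of the stream.

A uniform row yields independent fair signs, so $P_0$ is symmetric. Let $\omega$ be the set of planted columns. Then $P_\omega$ is $P_0$ conditioned on $m$ majorities being positive, which gives condition 2.

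In every block that meets $\omega$, let $\theta_\omega$ equal $\sqrt{d/m}$ on one planted column. Let it vanish elsewhere. Then $\|\theta_\omega\|^2\le d$ and $\langle\theta_\omega,\xi_t\rangle\in\{0,\pm1\}$. Each block meets $\omega$ with probability at least $1-1/e$, so the expected gain is at least $(1-1/e)\,m\sqrt{\tau/3}>0.36\sqrt{mT}$.

It remains to enforce conditioning. Since $\kappa>1$, eventually $\tau\ge2d/m\ge2m$. A matrix of fair signs with $\tau$ rows and at most $\tau$ columns has operator norm at most $C\sqrt\tau$ with probability at least $1-2e^{-\tau}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.4.5). Replace a stream by zeros if any block violates this bound. Under $P_\omega$, this has probability at most $2^m\cdot2me^{-\tau}\le2me^{-m}$, so the expected gain changes by $o(1)$. The replacement preserves symmetry and condition 2. All streams are now well-conditioned with $c_0=C^2$.

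Eventually $\sqrt{mT}/16>\sqrt{TD^{1/2-\delta}}$. By Lemma 9, an algorithm with the stated guarantee would contradict (h1). ∎

This argument also applies with one fixed admissible set, namely the product over the blocks of the $\ell_1$ balls of radius $\sqrt{d/m}$.

**Part (iii).** Let $d=\lceil m^{1+\delta}\rceil$ and $D=d\sqrt m=d/\beta^2$. Convert a batch $\zeta_1,\dots,\zeta_m$ into a stream as follows. For each $a\in[m]$, draw $\tau$ fair signs conditioned on having a positive sum, and multiply $\zeta_a/(2\sqrt d)$ by each of them.

For a null batch, $\zeta_a$ and $-\zeta_a$ have the same law. The conditioning therefore has no effect on the law of the stream, and $P_0$ is symmetric. For a planted batch, let $\omega=u$, and let $Q_\omega$ be the law obtained with unconditioned signs. This gives condition 2.

Set $\theta_\omega=\sqrt d\,u/\beta$. Then $\|\theta_\omega\|^2=D$ and $\langle\theta_\omega,\zeta_a/(2\sqrt d)\rangle\in[1/2,1]$. The expected gain is at least $\frac m2\sqrt{\tau/3}>0.28\sqrt{mT}$.

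Replace a stream by zeros if some $\|\zeta_a\|>2\sqrt d$. This has probability at most $me^{-\Omega(d)}$, and it preserves the conditions of Lemma 9 as before.

Finally, $m\ge D^{2/3-4\delta/9-o(1)}$, so eventually $\sqrt{mT}/16>\sqrt{TD^{2/3-\delta}}$. An algorithm with the stated guarantee would contradict (h2). ∎

## Appendix C. Proof of Theorem 5

Let $L_u$ be the likelihood ratio of one planted batch. Let $B_i$ be the $i$-th batch and $\mathbb G$ the planted set. The full likelihood ratio is

$$\sum_{S\subseteq[N_0]}\Pr[S\subseteq\mathbb G]\;\mathbb E_u\prod_{i\in S}\big(L_u(B_i)-1\big).$$

Under the null distribution these terms are mutually orthogonal, and those with $|S|>r$ are orthogonal to $f$.

Let $\rho=\langle u,u'\rangle$ for independent uniform unit vectors $u,u'$. Then $\mathbb E_{\rm null}L_uL_{u'}=F(\rho)^m$, where

$$F(\rho)=\frac{\Pr[X,X'\in[\beta,2\beta]]}{\Pr[X\in[\beta,2\beta]]^2}$$

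and $X,X'$ are standard normals with correlation $\rho$. We have $\Pr[S\subseteq\mathbb G]\le(g/N_0)^{|S|}$ and $\binom{N_0}k(g/N_0)^{2k}\le1/k!$. Cauchy–Schwarz gives

$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|^2\le\operatorname{Var}_{\rm null}(f)\sum_{k=1}^r\frac{\mathbb E|F(\rho)^m-1|^k}{k!}.\tag{13}$$

The quantity $F(\rho)$ is a weighted average, over $x,x'\in[\beta,2\beta]$, of

$$(1-\rho^2)^{-1/2}\exp\left(\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}\right).$$

For $|\rho|\le1/2$, this gives $|\ln F(\rho)|\le8\beta^2|\rho|+\rho^2$. For $|\rho|>1/2$ and large $m$, we use $0\le F(\rho)\le1/\Pr[X\in[\beta,2\beta]]\le m$. In both cases,

$$|F(\rho)^m-1|\le e^{q}-1,\qquad\text{where }q=8\sqrt m\,|\rho|+4m\rho^2\ln m.$$

Put $\chi=d\rho^2$ and $\varepsilon=\sqrt{rm\ln m/d}=o(1)$. For $k\le r$,

$$q\le8\varepsilon\sqrt{\chi/k}+4\varepsilon^2\chi/k\le8\varepsilon(1+\chi/k).$$

By convexity, $e^{ay}-1\le ae^y$ for $a\in[0,1]$. Taking $a=32\varepsilon$ and $y=(1+\chi/k)/4$ yields

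$$e^q-1\le42\varepsilon\,e^{\chi/(4k)}.$$

The moments of $\chi$ are at most those of a squared standard normal, so $\mathbb Ee^{\chi/4}\le\sqrt2$. The sum in (13) is therefore at most $\sqrt2\sum_{k\ge1}(42\varepsilon)^k/k!=o(1)$. ∎

## Appendix D. Supplementary Analysis: Several Architectures under a Memory Budget

Suppose that each model may use any of $J$ architectures. Each architecture satisfies (a1) and (a2) and has losses in $[0,1]$. Following Ghari and Shen (2024), pack the architectures into $\mu$ bins. We require that every client has enough memory to run the update of Section 3.1 for one bin and one further architecture. Let $\Lambda=2\ln(N+1)$.

**Theorem 10.** *Suppose that the streams are fixed in advance, $\Lambda\le D$, and $T/\mu\ge\max\{D^{2/3}\Lambda^{4/3},\,3\ln(NT\mu^2)\}$. A polynomial-time algorithm respects the memory budgets and satisfies, against dictionaries of $K$ models of arbitrary architectures,*

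$$\mathbb E\mathcal J_K=O\Big(\sqrt{\mu T\big(\ln J+DK/N+D^{2/3}\ln^{1/3}N\big)}\Big).$$

*Proof.* Run one copy of PAIR-FT per architecture, with $r=1$, horizon $\lceil2T/\mu\rceil$, and $h$ as in Corollary 2. At each step, the client draws a uniform bin, and only the copies in that bin are updated. A copy ignores replies from a client that has exhausted its horizon.

The client predicts with the proposal of an architecture drawn by exponential weights. These weights use the losses observed in the sampled bin, multiplied by $\mu$. The estimates are nonnegative and unbiased, with second moment at most $\mu$. The standard exponential-weights bound gives expected regret at most $\sqrt{2\mu T\ln J}$ against the proposals of any one copy.

The best dictionary and assignment are fixed in advance, and a copy's proposal does not depend on the current bin. Hence the expected regret of a copy on a group is $\mu$ times its expected regret on that group's sampled steps. If no horizon is exceeded, Theorem 1 and the summation in Corollary 2 bound the sampled regret per client by

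$$O\Big(\sqrt{(T/\mu)\big(DK/N+D^{2/3}\ln^{1/3}N\big)}\Big).$$

By a Chernoff bound, some horizon is exceeded with probability at most $N\mu e^{-T/(3\mu)}\le1/(\mu T)$. This event contributes at most $1$ to the expected regret per client. Adding the three contributions proves the theorem. ∎
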